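# Safety Tests That Remain Secure When Most Trajectories Are Forged

Claude

*Autonomous unpublished manuscript*

## Abstract

A Seldonian safety test is secure if an attacker who adds $k$ forged trajectories to $n$ genuine ones is unlikely to get a bad policy approved. We ask whether a secure test can still be accurate on honest data when $k$ exceeds $n$. We study a fixed finite Markov decision process whose start state, transition graph, full-support behavior policy and distribution of episode lengths are known. We give a test that is secure with zero margin for every $k$, and we measure its accuracy on honest data from an environment that uses every edge of the graph.

Suppose that the graph is strongly connected and the policy's value has nonzero gradient. For geometric episode lengths and $k\ge n$, the least possible loss of accuracy tends to zero if and only if $k=n^{1+o(1)}$. In that range it is asymptotic to $\Gamma\ln(1+k/n)/\ln n$ for an explicit constant $\Gamma$, and our test attains it. Under stated growth conditions we also find the exact constant for long fixed horizons. For general graphs, geometric lengths and $k=n^b$, a spectral radius determines the limiting loss for all but countably many $b>1$.

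## 1 Introduction

Safe reinforcement learning algorithms deploy a new policy only after a statistical test on logged trajectories has approved it [2, 3]. Ozisik and Thomas [1] studied what happens when an attacker adds $k$ trajectories to a log of $n$. They measure the damage by the margin $\alpha$ that must be added to the test's threshold to restore its guarantee. For importance sampling, their margin is at least $k/(n+k)$ times the largest importance weight. It can therefore grow exponentially with the horizon.

Forging a trajectory is often much cheaper than collecting one, so an attacker need not stop at a small fraction of the log. We ask: **can a test be secure against an attacker who supplies most of the data, and still be accurate when the data are honest?**

In a Markov environment it can, because the attacker cannot remove anything. A wrong model typically overstates the probability of some cycle of transitions. It then predicts that certain long trajectories occur many times more often than they really do. If these trajectories are missing from the log, the model is refuted, whatever else has been added.

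Our results are for a finite environment with known start state, graph, full-support behavior policy and length distribution. Accuracy is measured in a fixed environment that uses every edge.

1. We give a test, Census, that is secure with $\alpha=0$ for all $n$ and $k$ (Theorem 1).
2. For strongly connected graphs and a value with nonzero gradient, we find the least loss of accuracy of any secure test, including its leading constant, and show that Census attains it (Theorem 2). The result is asymptotic. Its main conditions are $k\gg\sqrt n$ and that $\ln(1+k/n)$ is small compared with the horizon and $\ln n$. The loss is logarithmic in $k/n$, and it *decreases* with the horizon.
3. For arbitrary graphs and geometric lengths, we find the limiting loss when $k/n\to\infty$ and $k=n^{b+o(1)}$, apart from countably many exponents $b>1$ (Theorem 3).

## 2 Background

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. Taking action $a$ in state $s$ produces an outcome $o$, which consists of a reward in $[0,1]$ and a next state $s'$. We call $e=(s,a,o)$ an *edge* from $s$ to $s'$. An environment $\theta$ assigns to each edge the probability $\theta(e)$ of $o$ given $(s,a)$.

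Data are collected by a stationary behavior policy $\pi_b$, which leaves $s$ along $e$ with probability $p_\theta(e)=\pi_b(a|s)\theta(e)$. We write $P_\theta$ for the distribution of a logged trajectory. A dataset $D$ is a multiset of trajectories, and $D(E)$ is the number of them that lie in the event $E$.

The performance of a fixed stationary evaluation policy $\pi_e$ is $J(\theta)\in[0,1]$, its expected discounted return multiplied by $1-\gamma$, where $\gamma\in(0,1)$. The function $J$ is smooth, and it depends only on the transitions at reachable states. A safety test computes a lower bound $B(D)$ on $J$ and approves $\pi_e$ if $B(D)$ exceeds a threshold, such as the performance of $\pi_b$. We treat the threshold as a given number and do not use it as information about $\theta$.

## 3 Related Work

Panacea [1] clips importance weights at a level $c$. Its margin with ordinary importance sampling is at least $ck/(n+k)$, and its bound never exceeds $c$. Its margin and its shortfall on honest data therefore add up to at least $Jk/(n+k)$. Lobo et al. [4] construct poisoning attacks on off-policy estimators. Zhang et al. [5] allow the attacker to replace transitions and prove a worst-case error proportional to the corrupted fraction. Leskelä and Dreveton [6] estimate a Markov chain when a small fraction of its paths are corrupted. Qiao and Valiant [7] showed that batches of independent samples reduce the effect of corruption. List-decodable learning [8] tolerates a corrupted majority by returning several answers.

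The closest results concern confidence intervals under Huber contamination. Luo and Gao [9] obtain length of order $1/\sqrt{\ln n}$ on clean Gaussian data. We borrow two ideas from them: rejecting a parameter because a tail contains too few observations, and proving lower bounds by truncating a likelihood ratio. Cho, Luo and Gao [10] treat the binomial family, which corresponds to a one-state environment with a fixed horizon $\tau$. For a small constant contamination bound and an interior parameter, their clean-data length has order $1/\sqrt{\tau\ln n}+1/\tau$. Both papers also control the length under contamination, which we do not. Our results add Markov dependence, off-policy values, exact constants, and contamination fractions that tend to one.

The rate function in Section 6.1 is the classical one for transition counts [11]. The matrices in Section 6.2 are those that describe Rényi divergences between Markov chains [12].

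## 4 Problem Formulation

We make three assumptions throughout.

**Assumption 1.** The start state $s_0$ and the set of $d<\infty$ possible edges are known, and every state is reachable from $s_0$ in this graph. The set $\Theta$ contains all environments on these edges, including those that give some edges probability zero.

**Assumption 2.** The policy $\pi_b$ is known, and $\pi_b(a|s)>0$ for all $s$ and $a$.

**Assumption 3.** The length $T$ of a trajectory is independent of its transitions and has a known distribution: $T\le\tau$, and $\Pr(T\ge t)=e^{-\kappa(t-1)}$ for $1\le t\le\tau$. Here $\kappa\ge0$ and $\tau\le\infty$, with $\kappa>0$ if $\tau=\infty$.

Thus $\kappa=0$ gives a fixed horizon, and $\tau=\infty$ gives geometric lengths.

As in [1], the attacker sees $n$ independent genuine trajectories and adds $k$ more. The attacker knows the environment and the test, and may randomize. Fix $\delta\in(0,1/2)$ and write

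$$N=n+k,\qquad R=N/n,\qquad r=\ln R,\qquad \ell=\ln\min\{n,\,k^2/n\}.$$

**Definition 1 (Security).** A possibly randomized bound $B$ is *$\alpha$-secure* if, for every $\theta'\in\Theta$ and every attack on $n$ draws from $P_{\theta'}$, the resulting dataset $D$ satisfies $\Pr(B(D)>J(\theta')+\alpha)\le\delta$.

This is the requirement of [1], imposed at every threshold. The bound $B=0$ is secure, so we must also ask for accuracy. We measure accuracy on $N$ genuine trajectories, so that the size of the log does not reveal an attack.

**Definition 2 (Price of Security).** A bound has *shortfall* at most $w$ at $\theta$ if $\Pr(B(D)\ge J(\theta)-w)\ge1-\delta$ when $D$ consists of $N$ independent draws from $P_\theta$. The *price* $\alpha^*(\theta)$ is the infimum of $\alpha+w$ over all $\alpha$-secure bounds with shortfall at most $w$ at $\theta$.

The bounds in this infimum may be tailored to $\theta$.

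## 5 Census: A Test Based on Missing Trajectories

Let $X_t\in\mathbb N^d$ count how often each edge occurs in the first $t$ steps of a trajectory. Let $\mathcal E_t$ be the finite family of events

$$\{T\ge t,\ \langle X_t,v\rangle\ge y\},\qquad v\in\mathbb R^d,\ y\in\mathbb R,$$

and let $y_t=\sqrt{(d^2+d+2)\ln(t+2)+\ln(1/\delta)}$. The user supplies $n$, or equivalently the number $k=|D|-n$ of forgeries to tolerate.

---
**Algorithm 1** Census$(D,\pi_e,n,\delta)$

1. Discard each $\theta'\in\Theta$ for which $\sqrt{D(E)}<\sqrt{nP_{\theta'}(E)}-y_t$ for some $t$ and some $E\in\mathcal E_t$.
2. Return the infimum of $J(\theta')$ over the remaining environments, or $1$ if none remain.

---

**Theorem 1.** *Under Assumptions 1–3, Census is $0$-secure for all $n$ and $k$. With $n$ held fixed, adding trajectories never increases its output.*

## 6 Analysis of the Price of Security

From now on, we fix an environment $\theta$ with $\theta(e)>0$ for every edge, and write $p=p_\theta$ and $P=P_\theta$. In all limits, the graph, the policies, $\theta$, $\gamma$, $\kappa$ and $\delta$ are fixed.

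### 6.1 Strongly connected graphs

Every environment has the form $\theta(1+u)$, with the product taken edge by edge, for some $u$ in

$$U=\Big\{u\in\mathbb R^d:\ \sum_o\theta(s,a,o)u(s,a,o)=0\text{ for all }s,a\Big\}.$$

Let $\|u\|$ be the maximum norm. The *gradient* $G$ is the unique vector with $\sum_oG(s,a,o)=0$ for all $(s,a)$ and

$$J(\theta(1+u))=J(\theta)+\langle G,u\rangle+o(\|u\|),\qquad u\in U.\tag{1}$$

For $\nu\in[0,\infty)^d$, let $\nu(s,a)$ and $\nu(s)$ be its sums over the edges leaving $(s,a)$ and $s$, and let $|\nu|$ be its total mass. We call $\nu$ a *circulation* if inflow equals outflow at every state. Define

$$I(\nu)=\sum_{e=(s,a,o)}\nu(e)\ln\frac{\nu(e)}{\nu(s)p(e)},\qquad \bar\nu(s,a,o)=\nu(s,a,o)-\nu(s,a)\theta(s,a,o),$$

and

$$K=\{\text{circulations }\nu:\ |\nu|\le\tau,\ I(\nu)+\kappa|\nu|\le\ell\},\qquad \Psi=\max\{\lambda:\ \bar\nu=-\lambda G\text{ for some }\nu\in K\}.$$

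Informally, $K$ contains the count vectors that occur often enough to be counted reliably. The number $\Psi$, which is the value of a convex program, measures how unlucky for $\pi_e$ such a trajectory can be. Finally, let $t_*=\min\{\tau,\ell/\kappa\}$, with $\ell/0=\infty$, and let $m=\min\{t_*,\ell\}$.

**Theorem 2.** *Under Assumptions 1–3, suppose that the graph is strongly connected and $G\ne0$. Let $n$, $k$ and $\tau$ vary so that $m\to\infty$, $r=o(m)$ and $\ln\ln t_*=o(\ell)$. Then $\Psi$ has order $\sqrt{t_*m}$, and*

$$\alpha^*(\theta)=(1+o(1))\,\frac{\ln(1+k/n)}{\Psi}.$$

*Census has shortfall at most $(1+o(1))\ln(1+k/n)/\Psi$ at $\theta$.*

Next, we evaluate $\Psi$ in three cases. Let $\mu_\theta$ be the stationary distribution of edges under $p$, and let $p_{\min}=\min_ep(e)$.

**Corollary 1.** *Under the conditions of Theorem 2, the price is asymptotic to the value in Table 1.*

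Table 1: Price of security for strongly connected graphs. The variable $\nu$ ranges over circulations.

| Regime | Price | Constant |
|---|---|---|
| $\kappa=0,\ \ell=o(\tau)$ | $\dfrac{\sigma\ln(1+k/n)}{\sqrt{2\tau\ell}}$ | $\sigma^2=\sum_eG(e)^2/\mu_\theta(e)$ |
| $\kappa=0,\ \ell\ge\tau\ln(1/p_{\min})$ | $\dfrac{\ln(1+k/n)}{\lambda_\infty\tau}$ | $\lambda_\infty=\max\{\lambda:\bar\nu=-\lambda G,\ \lvert\nu\rvert\le1\}$ |
| $\kappa>0,\ \tau=\infty$ | $\dfrac{\Gamma\ln(1+k/n)}{\ell}$ | $\Gamma=\min\{I(\nu)+\kappa\lvert\nu\rvert:\bar\nu=-G\}$ |

In the first two rows, a longer horizon helps the defender. In the second row, $\lambda_\infty$ is the value of a linear program that does not involve $\pi_b$, so the importance weights do not affect the leading term. In the third row, the mean episode length is a constant, which may be as small as we like above one. The price nevertheless vanishes when, for example, 99% of the log may be forged.

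**Corollary 2.** *Suppose that the graph is strongly connected, $G\neq0$, $\tau=\infty$, $k\ge n$ and $n\to\infty$. Then $\alpha^*(\theta)\to0$ if and only if $k=n^{1+o(1)}$.*

### 6.2 Arbitrary graphs and larger attacks

For $q\ge1$, let $\Lambda_q(\theta')$ be the matrix indexed by states with entries

$$\Lambda_q(\theta')_{s,s'}=e^{-\kappa}\sum_{e:\,s\to s'}p_{\theta'}(e)^q\,p(e)^{1-q}.$$

Let $\rho$ denote spectral radius. For $b>1$, define

$$\Theta_b=\{\theta'\in\Theta:\ \rho(\Lambda_{b/(b-1)}(\theta'))\le1\}.$$

Let $\Theta_1$ be the set of $\theta'$ such that, along every directed cycle, the product of $p_{\theta'}$ is at most the product of $p$. These sets are compact and contain $\theta$. For $b\ge1$, put

$$A(b)=J(\theta)-\min_{\theta'\in\Theta_b}J(\theta').$$

**Theorem 3.** *Under Assumptions 1–3, let $\tau=\infty$. The function $A$ is nondecreasing on $(1,\infty)$, so it has at most countably many discontinuities there. Suppose that $n\to\infty$, $k/n\to\infty$ and $\ln N/\ln n\to b<\infty$, where either $b=1$ or $A$ is continuous at $b$. Then $\alpha^*(\theta)\to A(b)$, and Census has shortfall at most $A(b)+o(1)$ at $\theta$.*

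The case $b=1$ shows what changes without strong connectivity. Suppose that at each step the agent moves from a waiting state to an absorbing state with probability $x$. Then $\Theta_1=\{x'\ge x\}$. If only the absorbing state is rewarded, then $A(1)=0$, so the attacker cannot fake faster success. If only the waiting state is rewarded, then $\Theta_1$ contains the worst environment, so a forged majority can conceal irreversible failures from every test.

## 7 Conclusion

In a finite, strongly connected Markov environment, security against a forged majority is compatible with vanishing error on honest data, provided that long episodes can occur.

The results have limits. The constants depend on the environment, and convergence can be slow. Census relies on Assumptions 1–3 holding for rare trajectories, and we give no efficient implementation of its minimization. An attacker can also cause a good policy to be rejected. For $k\ge n$ this is unavoidable, because the attacker can add $n$ draws from a bad environment, and a secure test must allow that those are the genuine ones.

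## References

[1] P. Ozisik and P. S. Thomas. Security analysis of safe and Seldonian reinforcement learning algorithms. NeurIPS, 2020.

[2] P. S. Thomas, G. Theocharous and M. Ghavamzadeh. High-confidence off-policy evaluation. AAAI, 2015.

[3] P. S. Thomas et al. Preventing undesirable behavior of intelligent machines. *Science*, 2019.

[4] E. Lobo et al. Data poisoning attacks on off-policy policy evaluation methods. arXiv:2404.04714.

[5] X. Zhang, Y. Chen, J. Zhu and W. Sun. Corruption-robust offline reinforcement learning. arXiv:2106.06630.

[6] L. Leskelä and M. Dreveton. Robust estimation of a Markov chain transition matrix from multiple sample paths. arXiv:2506.20325.

[7] M. Qiao and G. Valiant. Learning discrete distributions from untrusted batches. arXiv:1711.08113.

[8] M. Charikar, J. Steinhardt and G. Valiant. Learning from untrusted data. STOC, 2017.

[9] Y. Luo and C. Gao. Adaptive robust confidence intervals. arXiv:2410.22647.

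[10] M. Cho, Y. Luo and C. Gao. Robust confidence intervals for a binomial proportion: local optimality and adaptivity. arXiv:2509.05568.

[11] A. Dembo and O. Zeitouni. *Large Deviations Techniques and Applications*. Springer, 1998.

[12] Z. Rached, F. Alajaji and L. L. Campbell. Rényi's divergence and entropy rates for finite alphabet Markov sources. *IEEE Transactions on Information Theory*, 2001.

[13] J. F. C. Kingman. A convexity property of positive matrices. *Quarterly Journal of Mathematics*, 1961.

## A Analysis of Census and of the Attacker

**Lemma 1.** *Let $D$ consist of $j$ independent draws from $P_{\theta'}$. Each of the following holds with probability at least $1-\delta$, simultaneously for all $t$ and $E\in\mathcal E_t$:*

$$\text{(i) }\sqrt{D(E)}\ge\sqrt{jP_{\theta'}(E)}-y_t,\qquad\text{(ii) }\sqrt{D(E)}\le\sqrt{jP_{\theta'}(E)}+y_t.$$

*Proof.* For a binomial variable with mean $\mu$, the Chernoff exponent at $x$ is at least $x\ln(x/\mu)-x+\mu\ge(\sqrt x-\sqrt\mu)^2$. So each inequality fails for a given $E$ with probability at most $e^{-y_t^2}$.

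The vector $X_t$ takes at most $(t+1)^d$ values, and half-spaces in $\mathbb R^d$ have VC dimension $d+1$. Sauer's lemma gives $|\mathcal E_t|\le(t+2)^{d(d+1)}$. The total failure probability is at most $\delta\sum_{t\ge1}(t+2)^{-2}<\delta$. $\square$

*Proof of Theorem 1.* By (i), with probability at least $1-\delta$ the true environment is not discarded on the $n$ genuine trajectories. Adding trajectories can only increase each $D(E)$. It therefore enlarges the set of remaining environments and cannot increase the output. $\square$

For the remaining proofs, write $P'=P_{\theta'}$, $p'=p_{\theta'}$ and $\xi=dP'/dP$. Let $Z_t=\langle X_t,\ln(p'/p)\rangle$ be the log-likelihood ratio of the first $t$ steps. Call a dataset of size $N$ *typical* if it satisfies (ii) for $\theta$. To bound the shortfall of Census, it suffices to consider typical datasets.

Bernoulli's inequality gives $1-R^{-a}\ge ak/N$ for $a\in[0,1]$. Since $k/N\ge\frac12\min\{1,k/n\}$,

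$$n(1-R^{-a})^2\ge a^2e^\ell/4.\tag{2}$$

The next two lemmas describe when an environment is discarded and when the attacker can disguise it as $\theta$.

**Lemma 2.** *Let $\eta\in(0,1)$. Census discards $\theta'$ on every typical dataset if, for some $t$,*

$$P'\big(T\ge t,\ Z_t\ge(1+\eta)r\big)>64\,\eta^{-2}y_t^2e^{-\ell}.$$

*Proof.* Call this event $E$. It belongs to $\mathcal E_t$, since entries $-\infty$ of $\ln(p'/p)$ can be replaced by a sufficiently negative number. Also $P(E)\le R^{-1-\eta}P'(E)$. By (2),

$$\sqrt{nP'(E)}-\sqrt{NP(E)}\ge\sqrt{nP'(E)}\,(1-R^{-\eta/2})>2y_t.$$

Typicality now gives $\sqrt{D(E)}<\sqrt{nP'(E)}-y_t$. $\square$

**Lemma 3.** *Fix $\eta\in(0,1)$, let $R_1=R^{1-\eta}$, and let $\ell\to\infty$. Suppose that $\theta'$, which may vary, satisfies either*

$$\text{(a) }\ nP'(\xi>R_1)\to0\qquad\text{or}\qquad\text{(b) }\ N\,\mathbb E_P[(\xi-R_1)_+^2]\to0.$$

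*Then eventually $\alpha^*(\theta)\ge J(\theta)-J(\theta')$.*

*Proof.* Put $R_2=(R_1+R)/2$ and $f=\xi/R_2$. Since $\mathbb E_Pf<1$, continuity gives $z\in[0,1]$ such that $g=\max\{f,1-z\}$ has mean one under $P$. Because $g\ge f$, there is a distribution $Q$ with

$$gP=\frac1{R_2}P'+\Big(1-\frac1{R_2}\Big)Q.$$

Given $n$ draws from $P'$, the attacker samples $V\sim\mathrm{Bin}(N,1/R_2)$. If $V\ge n$, the attacker adds $V-n$ draws from $P'$ and $N-V$ draws from $Q$. Otherwise the attacker adds any $k$ trajectories. The result is within total variation $\Pr(V<n)$ of $N$ draws from $gP$. By Chebyshev's inequality and (2),

$$\Pr(V<n)\le\frac{4}{n(1-R^{-\eta})^2}\to0.$$

Next, we show that the total variation between $(gP)^{\otimes N}$ and $P^{\otimes N}$ tends to zero. The distance between $gP$ and $P$ is

$$x=\mathbb E_P(f-1)_+=\mathbb E_P\min\{z,(1-f)_+\}.$$

In case (a), $Nx\le NP'(\xi>R_2)/R_2\le2nP'(\xi>R_1)\to0$, which suffices.

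In case (b), put $\chi=\mathbb E_P[(\xi-R_1)_+^2]$ and $\Delta=R_2-R_1$. By (2), $N\Delta^2\to\infty$, so $\chi=o(\Delta^2)$. Hence eventually $P(\xi\le R_1+\Delta/2)\ge1/2$, and

$$\tfrac12\min\{z,\Delta/(2R_2)\}\le x\le\sqrt\chi/R_2=o(\Delta/R_2).$$

This forces $z\le2x$. Therefore $\mathbb E_P(g-1)^2\le\chi+z^2\le5\chi$. The chi-squared divergence between the product measures is at most $(1+5\chi)^N-1\to0$.

In both cases, every $\alpha$-secure $B$ satisfies $\Pr(B>J(\theta')+\alpha)\le\delta+o(1)<1-\delta$ on $N$ draws from $P$, uniformly in $B$. If its shortfall is at most $w$, it follows that $J(\theta)-w\le J(\theta')+\alpha$. $\square$

## B Proof of Theorem 2

Let $W=\sqrt{t_*m}$ and $h(u)=\max_{\nu\in K}\langle\nu,u\rangle$. Let $P_t$ and $P'_t$ be the distributions of $t$ steps from $s_0$ without termination. Positive constants $c$ and $C$ depend only on the fixed quantities, and $C_\eta$ may also depend on $\eta$. All limits are uniform in $u$.

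On $[0,\infty)^d$, the function $I$ is continuous, nonnegative, convex and positively homogeneous. In particular, it is subadditive. It also satisfies

$$\sum_{s,a}\nu(s,a)\,\mathrm{KL}\big(\nu(\cdot|s,a)\,\|\,\theta(\cdot|s,a)\big)\le I(\nu)\le|\nu|\ln(1/p_{\min}).\tag{3}$$

For $u\in U$, we have $\langle\nu,u\rangle=\langle\bar\nu,u\rangle$. Moreover, $I(\mu_\theta)=0$ and $\bar\mu_\theta=0$.

**Lemma 4.** *For $u\in U$, $cW\|u\|\le h(u)\le2W\|u\|$. Also*

$$\frac1\Psi=\max_{u\in U\setminus\{0\}}\frac{-\langle G,u\rangle}{h(u)},\tag{4}$$

*and hence $cW\le\Psi\le CW$.*

*Proof.* Every $\nu\in K$ has $|\nu|\le t_*$. By (3), Pinsker's inequality and Cauchy–Schwarz, $\sum_e|\bar\nu(e)|\le\min\{2t_*,\sqrt{2t_*\ell}\}\le2W$. This gives the upper bound.

For the lower bound, let $\|u\|=1$ and $\beta=\frac12\sqrt{m/t_*}$. Let $\mu$ be the stationary edge distribution of $\pi_b$ in the environment $\theta(1+\beta u)$. Its edge probabilities are at least $p_{\min}/2$, so $\mu(s,a)\ge c$. Then $I(\mu)\le\beta^2$ and

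$$\langle\mu,u\rangle=\beta\sum_{e=(s,a,o)}\mu(s,a)\theta(e)u(e)^2\ge c\beta.$$

Thus $t_*\mu/2\in K$, and $h(u)\ge cW$.

Finally, $\{\bar\nu:\nu\in K\}$ is a compact convex subset of the space of vectors that sum to zero at each $(s,a)$. Every linear functional on this space is represented by some $u\in U$. By separation, $-\lambda G$ belongs to the set exactly when $-\lambda\langle G,u\rangle\le h(u)$ for all $u\in U$. This proves (4). $\square$

The following two lemmas show that $h(u)$ is, to first order, the largest value that $\langle X_t,u\rangle$ reaches with probability about $e^{-\ell}$.

**Lemma 5.** *Fix $\eta\in(0,1/4)$. Eventually, for every nonzero $u\in U$ there is $t\le t_*$ with*

$$P\big(T\ge t,\ \langle X_t,u\rangle\ge(1-3\eta)h(u)\big)\ge e^{-(1-\eta/2)\ell}.$$

*Proof.* Let $\nu\in K$ attain $h(u)$. Lemma 4 gives $|\nu|\ge h(u)/\|u\|\ge cW\to\infty$. Set

$$t=\lfloor(1-\eta)|\nu|\rfloor,\qquad\mu=(1-\eta)\nu/|\nu|+\eta\mu_\theta.$$

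Let $Q$ be the distribution of $t$ steps from $s_0$ with edge probabilities $\tilde p(e)=\mu(e)/\mu(s)\ge c\eta$. This chain has stationary edge distribution $\mu$, and its expected hitting times are at most $C_\eta$. For any $f\in\mathbb R^d$, the Poisson equation therefore writes $\langle X_t,f\rangle-t\langle\mu,f\rangle$ as a martingale plus a boundary term, with the increments and the boundary term bounded by $C_\eta\|f\|$. Consequently,

$$|\mathbb E_Q\langle X_t,f\rangle-t\langle\mu,f\rangle|\le C_\eta\|f\|,\qquad\mathrm{Var}_Q\langle X_t,f\rangle\le C_\eta t\|f\|^2.$$

Take $f=u$. By Lemma 4, the mean is at least $(1-2\eta-o(1))h(u)$, and the standard deviation is at most $C_\eta h(u)/\sqrt m$. So $E=\{\langle X_t,u\rangle\ge(1-3\eta)h(u)\}$ has $Q(E)\to1$.

Now take $f=\ln(\tilde p/p)$. By convexity of $I$,

$$\mathrm{KL}(Q\|P_t)+\kappa t\le tI(\mu)+\kappa t+C_\eta\le(1-\eta)\ell+C_\eta.$$

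The result follows from $Q(E)\ln(1/P_t(E))\le\mathrm{KL}(Q\|P_t)+\ln2$ and $\Pr(T\ge t)\ge e^{-\kappa t}$. $\square$

**Lemma 6.** *Fix $\eta\in(0,1)$. Eventually, for every nonzero $u\in U$ and every $y\ge(1+\eta)h(u)$,*

$$P(\langle X_T,u\rangle\ge y)\le\exp\Big(-\frac{\ell y}{(1+\eta)h(u)}\Big).$$

*Proof.* Suppose that the event has probability $e^{-x}>0$. Let $Q$ be $P$ conditioned on it, and let $\nu_0=\mathbb E_QX_T$. Then $\mathrm{KL}(Q\|P)=x$ and $\langle\nu_0,u\rangle\ge y$. Fix $\omega\in(1/(1+\eta),1)$.

Apply the chain rule for relative entropy, revealing $T$ first and then the edges. By the variational formula for relative entropy, the term for $T$ is at least

$$\omega\kappa\,\mathbb E_QT-\ln\mathbb E_Pe^{\omega\kappa T}\ge\omega\kappa|\nu_0|-C_\eta.$$

The remaining terms are divergences of conditional edge distributions from $p$. Grouping them by the current state and using convexity shows that their sum is at least $I(\nu_0)$. Thus $I(\nu_0)+\kappa|\nu_0|\le(x+C_\eta)/\omega$.

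Extend each trajectory by a shortest path back to $s_0$. This adds mass at most $|\mathcal S|$ to $\nu_0$ and produces a circulation $\nu$. By subadditivity and (3), after enlarging $C_\eta$ we have $\nu/\zeta\in K$ for

$$\zeta=\max\Big\{\frac{x+C_\eta}{\omega\ell},\ 1+\frac{|\mathcal S|}\tau\Big\}.$$

Therefore $y\le\zeta h(u)+|\mathcal S|\,\|u\|=(\zeta+o(1))h(u)$. Since $y\ge(1+\eta)h(u)$ and $\tau\ge m\to\infty$, eventually the first term attains the maximum. Hence

$$x\ge\omega\ell\,\big(y/h(u)-o(1)\big)-C_\eta\ge\frac{\ell y}{(1+\eta)h(u)}.\qquad\square$$

**Lower bound on the price.** Fix $\eta\in(0,1)$ and put $r_1=(1-\eta)r$, so that $R_1=e^{r_1}$. Choose a maximizer $u$ in (4), scaled so that $h(u)=r_1/(1+\eta)^2$. Then $\|u\|\le Cr/W\le Cr/m\to0$, so eventually $\theta'=\theta(1+u)\in\Theta$. By (1) and Lemma 4,

$$J(\theta)-J(\theta')=(1+o(1))\frac{1-\eta}{(1+\eta)^2}\cdot\frac r\Psi.$$

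We have $\xi\le e^{\langle X_T,u\rangle}$. Let $a=(1+\eta)\ell/r_1$, which tends to infinity. Lemma 6 gives

$$\mathbb E_P[(\xi-R_1)_+^2]\le\int_{r_1}^\infty2(e^y-R_1)e^ye^{-ay}\,dy=\frac{2R_1^2\,e^{-(1+\eta)\ell}}{(a-1)(a-2)}.$$

Considering $k\le n$ and $k>n$ separately shows that $nr^2\le e^\ell\max\{1,r^2\}$. Therefore

$$N\,\mathbb E_P[(\xi-R_1)_+^2]\le Ce^{3r-\eta\ell}\max\{1,r^2\}/\ell^2\to0.$$

Apply Lemma 3(b) and let $\eta\downarrow0$ to obtain $\alpha^*(\theta)\ge(1-o(1))r/\Psi$.

**Shortfall of Census.** Fix $\eta\in(0,1/4)$. By (1) and Lemma 4, there is a constant $\varepsilon\in(0,1/2]$ such that every $u\in U$ with $\|u\|\le\varepsilon$ satisfies

$$\varepsilon W\|u\|\le\eta h(u),\qquad J(\theta)-J(\theta(1+u))\le(1+\eta)h(u)/\Psi.\tag{5}$$

We show that, eventually, on typical data Census discards every $\theta'=\theta(1+u)$ with

$$J(\theta)-J(\theta')>\frac{(1+\eta)^2}{1-4\eta}\cdot\frac r\Psi.\tag{6}$$

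For $t\le t_*$, the threshold in Lemma 2 is $e^{-(1-o(1))\ell}$, because $\ln\ln t_*=o(\ell)$.

*Case 1: $\|u\|\le\varepsilon\sqrt{m/t_*}$.* By (5) and (6), $(1-4\eta)h(u)\ge(1+\eta)r$. Take $t$ from Lemma 5, and note that $t\|u\|^2\le\varepsilon W\|u\|$. On the event in that lemma, the inequality $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$ gives

$$Z_t\ge(1-3\eta)h(u)-t\|u\|^2\ge(1-4\eta)h(u)\ge(1+\eta)r.$$

In particular, the event is at least as likely under $P'$ as under $P$. Its $P'$-probability is at least $e^{-(1-\eta/2)\ell}$, so Lemma 2 applies.

*Case 2: $\|u\|>\varepsilon\sqrt{m/t_*}$.* Let $e$ attain $\|u\|$. From any starting state, some path $F$ of length less than $|\mathcal S|$ leads to the source of $e$. Let $\Delta$ be the total variation distance between the $|\mathcal S|$-step distributions of the two chains from that starting state. Comparing the probabilities of $F$, and of $F$ followed by $e$, gives $p(F)\,|p'(e)-p(e)|\le2\Delta$. So $\Delta\ge c\|u\|$.

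The Hellinger affinity of these two distributions is at most $\sqrt{1-\Delta^2}\le e^{-c\|u\|^2}$, for every starting state. Multiplying over blocks, with $t=\lfloor t_*/2\rfloor$, gives $\sum\sqrt{P_tP'_t}\le e^{-c\varepsilon^2m}$. Hence

$$P'_t(Z_t<2r)\le e^r\sum\sqrt{P_tP_t'}\le e^{r-c\varepsilon^2m}\to0.$$

Eventually $P'(T\ge t,Z_t\ge2r)\ge\frac12e^{-\ell/2}$, and Lemma 2 applies again.

Letting $\eta\downarrow0$ bounds the shortfall of Census by $(1+o(1))r/\Psi$. By Theorem 1, this also bounds $\alpha^*(\theta)$. $\square$

### B.1 Proof of Corollary 1

In the second row, (3) makes the constraint on $I$ redundant, so $\Psi=\tau\lambda_\infty$. In the third row, homogeneity gives $\Psi=\ell/\Gamma$.

For the first row, let $\|u\|_\theta^2=\sum_e\mu_\theta(e)u(e)^2$. We claim that $h(u)=(1+o(1))\sqrt{2\tau\ell}\,\|u\|_\theta$.

Given $\nu\in K$, add a multiple of $\mu_\theta$ to make its mass $\tau$. This preserves $\bar\nu$ and does not increase $I$. Then $\mu=\nu/\tau$ satisfies $I(\mu)\le\ell/\tau\to0$. The only circulation of mass one with $I=0$ is $\mu_\theta$, so compactness gives $\mu\to\mu_\theta$ uniformly. Expanding the left side of (3),

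$$I(\mu)\ge\big(\tfrac12-o(1)\big)\sum_e\bar\mu(e)^2/\mu_\theta(e).$$

Cauchy–Schwarz gives the upper bound in the claim.

Conversely, as $\beta\|u\|\to0$, the stationary edge distribution $\mu$ for $\theta(1+\beta u)$ satisfies $I(\mu)=(\frac12+o(1))\beta^2\|u\|_\theta^2$ and $\langle\mu,u\rangle=(1+o(1))\beta\|u\|_\theta^2$. Taking $\nu=\tau\mu$ and $\beta=(1-o(1))\sqrt{2\ell/\tau}/\|u\|_\theta$ gives the lower bound.

The maximum of $-\langle G,u\rangle/\|u\|_\theta$ is $\sigma$, attained at $u=-G/\mu_\theta\in U$. By (4), $\Psi=(1+o(1))\sqrt{2\tau\ell}/\sigma$. $\square$

## C Proof of Theorem 3

Here $\ell=\ln n$ eventually, and $r=(b-1+o(1))\ln n$.

The sum of the entries of $\Lambda_q(\theta')^j$ is log-convex in $q$, by Hölder's inequality applied to the sum over walks. Taking $j$th roots shows that $\rho(\Lambda_q(\theta'))$ is log-convex in $q$, as in [13]. Since $\rho(\Lambda_1(\theta'))=e^{-\kappa}<1$,

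$$\rho(\Lambda_{q'}(\theta'))\le1\quad\Longrightarrow\quad\rho(\Lambda_q(\theta'))<1\ \text{ for }1\le q<q'.\tag{7}$$

So $\Theta_b$ grows with $b$ on $(1,\infty)$, and $A$ is nondecreasing there.

**Lower bound on the price.** First let $b=1$ and $\theta'\in\Theta_1$. Every walk decomposes into cycles and a simple path, so $\xi$ is bounded. Since $R\to\infty$, Lemma 3(a) applies, and eventually $\alpha^*(\theta)\ge A(1)$.

Now let $1<b'<b$ and $\theta'\in\Theta_{b'}$. Choose $q$ strictly between $b/(b-1)$ and $b'/(b'-1)$. By (7),

$$\mathbb E_P\xi^q=(e^\kappa-1)\sum_{t\ge1}\big(\Lambda_q(\theta')^t\mathbf 1\big)_{s_0}<\infty.$$

Because $(b-1)(q-1)>1$, for sufficiently small $\eta$ we have

$$nP'(\xi>R^{1-\eta})\le nR^{-(1-\eta)(q-1)}\,\mathbb E_P\xi^q\to0.$$

Lemma 3(a) gives $\liminf\alpha^*(\theta)\ge A(b')$. This step uses only $R\ge n^{b-1-o(1)}$. Letting $b'\uparrow b$ and using continuity gives $\liminf\alpha^*(\theta)\ge A(b)$.

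**Shortfall of Census.** Fix $\varepsilon>0$, and let $\theta'$ belong to the compact set

$$F=\{\theta'\in\Theta:\ J(\theta')\le J(\theta)-A(b)-\varepsilon\}.$$

Let $\mathcal S'$ be the set of states reachable from $s_0$ under $p'$. Define $\theta''$ to agree with $\theta'$ on $\mathcal S'$ and with $\theta$ elsewhere. Then $J(\theta'')=J(\theta')$, so $\theta''\notin\Theta_b$.

We claim that there is a set $\mathcal W$ of closed walks, all based at one state $s\in\mathcal S'$ and all with the same edge counts and length $j$, such that

$$x'=e^{-\kappa j}p'(\mathcal W)\quad\text{and}\quad x=e^{-\kappa j}p(\mathcal W)\quad\text{satisfy}\quad(x')^b>x.\tag{8}$$

If $b=1$, some cycle is more likely under $\theta''$ than under $\theta$. It must meet $\mathcal S'$, since the two environments agree elsewhere. It then lies in $\mathcal S'$, because $\mathcal S'$ is closed under $p'$. Take $\mathcal W$ to consist of this cycle.

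If $b>1$, let $q=b/(b-1)$. The matrix $\Lambda_q(\theta'')$ is block triangular, and its block outside $\mathcal S'$ has spectral radius at most $e^{-\kappa}$. So its block on $\mathcal S'$ has spectral radius greater than one. Some diagonal entry of the $j$th power of that block therefore grows exponentially along a subsequence of $j$. This entry is a sum over closed walks, which have at most $(j+1)^d$ distinct count vectors. For some $j$, the walks with one count vector contribute more than one. Their contribution is $(x')^qx^{1-q}$, which proves (8).

Choose $x_1<x'$ with $x_1^b>x$, and set $b_1=\ln x/\ln x_1>b$. Choose $\eta\in(0,1)$ with $(1-\eta)(b_1-1)>(1+\eta)(b-1)$. Fix a path from $s_0$ to $s$ with positive probability under $p'$. Throughout some neighborhood of $\theta'$, this path has probability bounded away from zero, and the value of $x'$ is at least $x_1$.

Consider the trajectories that begin with this path, followed by

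$$i=\Big\lfloor\frac{(1-\eta)\ln n}{\ln(1/x_1)}\Big\rfloor$$

walks from $\mathcal W$. This prefix has length $t=O(\ln n)$. Uniformly over the environments in the neighborhood, these trajectories have probability at least a constant times $x_1^i\ge n^{-(1-\eta)}$. For large $n$, they also satisfy

$$Z_t\ge i\ln(x_1/x)-O(1)\ge(1-\eta)(b_1-1)\ln n-O(1)\ge(1+\eta)r.$$

Since $y_t^2=O(\ln\ln n)$, Lemma 2 shows that the whole neighborhood is eventually discarded on typical data. Finitely many such neighborhoods cover $F$. So eventually Census has shortfall at most $A(b)+\varepsilon$, and Theorem 1 gives the same bound on $\alpha^*(\theta)$. $\square$

### C.1 Proof of Corollary 2

If $n\le k=n^{1+o(1)}$, then $\ell=\ln n$ and $r=o(\ell)$. The conditions of Theorem 2 hold, and $\alpha^*(\theta)=(1+o(1))\Gamma r/\ell\to0$.

Otherwise, $N\ge n^b$ along a subsequence, for some $b>1$. Along it, the lower bound above gives $\liminf\alpha^*(\theta)\ge A(b')$ for any $b'\in(1,b)$. Since $\rho(\Lambda_q(\theta))=e^{-\kappa}<1$ for every $q$, the set $\Theta_{b'}$ contains a neighborhood of $\theta$. As $G\ne0$, it follows that $A(b')>0$. $\square$
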